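\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\C}{\mathbb C}
\newcommand{\wf}{\widehat f}
\newcommand{\wm}{\widehat m}
\newcommand{\om}{\mathfrak m}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{$k$-Nearest neighbor estimation on homogeneous Riemannian manifolds: an arithmetic obstruction to universal consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask on which homogeneous Riemannian manifolds nearest neighbor estimators are universally consistent in $L^2$. We treat regression with square integrable responses and density estimation relative to a weighted volume. A homogeneous space of a connected Lie group $G$, with compact isotropy, has an invariant metric with this property if and only if $G$ acts properly and transitively by isometries on a Euclidean space. The group alone, however, does not decide the question for a given metric. On $\R^{d-1}\rtimes_A\R$, with $A$ skew-symmetric, all left-invariant metrics are bi-Lipschitz to the Euclidean one. We prove that all of them give universal consistency if and only if the rotation frequencies of $A$ satisfy an explicit Diophantine condition. The condition always holds when the frequencies have rational rank at most two, and never when the rank is at least four. In rank three it holds for badly approximable frequencies and fails for almost all frequencies. Finally, the tangent bundle of a complete manifold, with the Sasaki metric, gives universal consistency exactly when the base is flat.
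\end{abstract}

\section{Introduction}

Consider a sample $X_1,\dots,X_n$ from an unknown distribution on $\R^d$, and write $B_n(x)$ for the smallest closed ball centered at $x$ that holds $k$ observations. Two classical estimators are built on this ball. They are the density estimator of Loftsgaarden and Quesenberry (1965) and, when responses $Y_i$ are observed, the nearest neighbor regression estimator:
$$
\wf_n(x)=\frac{k}{n\operatorname{vol}(B_n(x))},\qquad \wm_n(x)=\frac1k\sum_{X_i\in B_n(x)}Y_i .
$$
The ball grows where the data are sparse, which is meant to take care of long tails. Stone (1977) proved that it does: if $k\to\infty$ and $k/n\to0$, then $\wm_n$ is consistent in $L^2$ whenever $EY^2<\infty$, whatever the law of $X$.

Henry, Mu\~noz and Rodriguez (2011), building on Pelletier (2005), brought nearest neighbor bandwidths to Riemannian manifolds. Their motivation was long tailed data on cylinders, Lie groups and tangent bundles. Their theorems, however, concern a single point or a compact set on which the density is bounded below. This leaves open whether the method copes with the tails on such spaces.

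For bounded responses in metric spaces, consistency is governed by small balls; see C\'erou and Guyader (2006) and Collins, Kumari and Pestov (2020). Regression in metric spaces is studied by Gy\"orfi, Pestov, Walk and Weiss (2026). With unbounded responses large balls matter too, and the relevant notion is the Besicovitch property, which Aldaz (2021) showed to be equivalent to a uniform maximal inequality. This property fails on non-flat Hadamard manifolds with a compact quotient (Chi, 1991) and on non-abelian sub-Riemannian Carnot groups (Rigot, 2004; Le Donne and Rigot, 2019). Those spaces are far from Euclidean at large scales. The property can also be destroyed by a specially built bi-Lipschitz change of the distance (see Theorem 1.8 of Le Donne and Rigot, 2019). One might still expect that, among invariant Riemannian metrics, it depends only on the group.

In this paper we determine the homogeneous spaces on which some invariant metric gives universal consistency, and we show that the expectation above is false. The main result concerns the groups $\R^{d-1}\rtimes_A\R$ with $A$ skew-symmetric, each of which carries a flat left-invariant metric. Universal consistency holds for all their left-invariant metrics if and only if the eigenvalues of $A$ satisfy a Diophantine condition. For example, it holds on $\C^3\rtimes\R$ with rotation frequencies $(1,\sqrt[3]2,\sqrt[3]4)$, while for almost every triple of frequencies it fails for an explicit metric. The nearest precedent that we know is Breuillard (2014), where irrational rotations slow down the convergence of a solvable group to its asymptotic cone.

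Section 2 introduces the geometric notions and the estimators. Section 3.1 reduces universal consistency to a property of the distance, Section 3.2 treats general homogeneous spaces, and Section 3.3 gives the arithmetic criterion. Section 4 contains examples, among them tangent bundles. All proofs are in the Appendix.

\section{Preliminaries and the estimators}

Let $(M,g)$ be a Riemannian manifold without boundary, with distance $d_g$ and volume measure $\nu_g$. Balls $B(x,s)$ are closed. A set $F\subset M$ is a \emph{Besicovitch family at} $p$ if
$$
d_g(x,x')>\max\{d_g(p,x),d_g(p,x')\}\qquad\text{for all distinct }x,x'\in F .
$$
Thus $p$ is the nearest neighbor of every member of $F$. Let $N(M)\le\infty$ be the supremum of the cardinalities of such families, over all $p$. The definition makes sense in any metric space, and rescaling the distance does not change $N$. Here are three examples.

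\begin{enumerate}
\item[i)] In $\R^d$, two members of a family subtend an angle larger than $\pi/3$ at $p$, so $N(\R^d)<\infty$. The same bound holds on a complete flat manifold, by lifting minimizing geodesics from $p$ to the universal cover.
\item[ii)] If $M$ is compact, then $N(M)<\infty$ (Lemma A.1).
\item[iii)] Let $A$ be a skew-symmetric matrix of order $d-1$. The group $G_A=\R^{d-1}\rtimes_A\R$ has product $(y,t)(y',t')=(y+e^{tA}y',t+t')$. Up to isometry and scale, its left-invariant metrics are
\begin{equation}\label{metric}
dt^2+\langle C_t^{-1}dy,dy\rangle,\qquad C_t=e^{tA}Ce^{-tA},
\end{equation}
with $C$ positive definite. To see this, add an element of $\R^{d-1}$ to the generator of the factor $\R$ so that it becomes orthogonal to $\R^{d-1}$; this does not change $A$. The choice $C=I$ gives Euclidean space, and every metric (\ref{metric}) is bi-Lipschitz to it.
\end{enumerate}

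\subsection{The estimators}

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d.\ in $M\times\R$. Throughout, the law $\mu$ of $X$ has a density with respect to $\nu_g$, so ties between distances have probability zero. Let $H_n(p)$ be the distance from $p$ to its $k$-th nearest neighbor among $X_1,\dots,X_n$, and put $B_n(p)=B(p,H_n(p))$.

A \emph{weighted volume} is a locally finite measure $\nu$ with a positive density with respect to $\nu_g$. We estimate $f=d\mu/d\nu$ and $m(p)=E(Y\mid X=p)$ by
$$
\wf_n(p)=\frac{k}{n\,\nu(B_n(p))},\qquad \wm_n(p)=\frac1k\sum_{X_i\in B_n(p)}Y_i .
$$

\head{Remark 2.1.1.} For $\nu=\nu_g$, the first estimator is the counterpart of that of Henry, Mu\~noz and Rodriguez (2011), with a uniform kernel and the exact volume of the ball. General weights cover the estimation of a likelihood ratio against a known law. Our negative results use a suitably chosen weight, or an unbounded response. We make no negative claim for $\nu=\nu_g$ or for bounded responses.

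\section{Asymptotic results}

\subsection{Universal consistency}

We work under two assumptions.
\begin{enumerate}
\item[$H1.$] $(M,g)$ is complete and connected.
\item[$H2.$] $k=k_n$ is deterministic, $k_n\to\infty$ and $k_n/n\to0$.
\end{enumerate}

\head{Theorem 3.1.1.} \textsl{Under $H1$ and $H2$, the following are equivalent.
\begin{enumerate}
\item[a)] $E\int(\wm_n-m)^2d\mu\to0$ whenever $X$ has a density and $EY^2<\infty$.
\item[b)] $E\int(\wf_n-f)^2d\nu\to0$ for every weighted volume $\nu$ and every density $f\in L^2(\nu)$.
\item[c)] $N(M)<\infty$.
\end{enumerate}
If $N(M)=\infty$, each of the two risks has upper limit $+\infty$ in some example.}

\medskip
We call the manifold, or its metric, \emph{universal} when these conditions hold. By c), this does not depend on the sequence $k_n$. The sufficiency of c) follows the classical arguments of Stone and Besicovitch. The theorem serves to turn the statistical question into a geometric one.

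\subsection{Homogeneous spaces}

\head{Theorem 3.2.1.} \textsl{Let $G$ be a connected Lie group and $L$ a compact subgroup. Then $G/L$ has a universal $G$-invariant Riemannian metric if and only if $G$ acts properly and transitively by isometries on a Euclidean space $\R^l$, $l\ge0$.}

\head{Remark 3.2.2.} If $G$ has a cocompact discrete subgroup isomorphic to $\Z^l$, then every invariant metric is universal. Indeed, the distance of a geodesic space with a proper cocompact isometric action of $\Z^l$ differs from a norm by a bounded amount (Burago, 1992; Cerocchi and Sambusetti, 2016). The last step in the proof of Theorem 3.2.1 then applies.

\subsection{Dependence on the metric}

Let $\omega\in\R^r$ have rationally independent coordinates. For $R\ge1$ put
$$
S_R=\{t\omega-\ell:\ 1\le t\le R,\ \ell\in\Z^r\},\qquad
v(R)=\inf\{E|Z|^2:\ Z\in S_R,\ EZ=0\},
$$
where $Z$ ranges over random vectors with finitely many values. So $v(R)$ is the least variance with which the starting point of a linear flow on the torus can be written as an average of positions visited between times $1$ and $R$. We say that $\omega$ is \emph{balanced} if
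$$
\sup_{R\ge1}R\,v(R)<\infty .
$$

Write the nonzero eigenvalues of a skew-symmetric matrix $A$ as $\pm2\pi i\omega_j$. The $\omega_j$ are the \emph{frequencies} of $A$, and the dimension $r$ of their span over $\Q$ is their \emph{rank}. We call $A$ balanced if $A=0$ or if a basis of that span is balanced. By Lemma A.4, the choice of basis is irrelevant.

\head{Theorem 3.3.1.} \textsl{Let $A$ be skew-symmetric. Every left-invariant Riemannian metric on $G_A$ is universal if and only if $A$ is balanced.}

\medskip
The next result describes the condition. Recall that $\alpha\in\R^2$ is badly approximable if $\inf_{q\ge1}q^{1/2}\dist(q\alpha,\Z^2)>0$.

\head{Theorem 3.3.2.} \textsl{Let $\omega=(1,\alpha)\in\R^r$ have rationally independent coordinates.
\begin{enumerate}
\item[i)] If $r\le2$, then $\omega$ is balanced.
\item[ii)] If $r=3$, then $\omega$ is balanced when $\alpha$ is badly approximable, and is not balanced for Lebesgue almost every $\alpha$.
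\item[iii)] If $r\ge4$, then $\omega$ is not balanced.
\end{enumerate}}

\head{Remark 3.3.3.} The mechanism is as follows. In the metric (\ref{metric}), the cost of moving in the variable $y$ depends almost periodically on the height $t$. A path of length $R$ can save an amount of order $Rv(R)$ by using a favorable height just behind its starting point, instead of the heights ahead. When this saving is unbounded, suitable long minimizing geodesics start by going backwards. A point lying ahead of $p$, in the direction of a distant target, can then be farther from the target than $p$ is.

\head{Remark 3.3.4.} We do not classify the individual metrics on an unbalanced $G_A$. For groups that act as in Theorem 3.2.1, but are covered neither by Remark 3.2.2 nor by Theorem 3.3.1, we do not decide whether all invariant metrics are universal.

\section{Examples}

\subsection{Lie groups and homogeneous spaces}

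By Remark 3.2.2, the cylinders $S^1\times\R$ and $S^2\times\R$ are universal, and so is the group of rigid motions of $\R^3$ with any left-invariant metric. Homogeneous manifolds of exponential volume growth are not universal (Lemma A.2). These include the hyperbolic spaces and the positive definite matrices of order at least two with the affine-invariant metric. No left-invariant metric on a non-abelian simply connected nilpotent group is universal (Lemma A.3).

Now let $\R$ act on $\C^r$ with rationally independent frequencies $\omega_1,\dots,\omega_r$. In (\ref{metric}) take
\begin{equation}\label{bad}
C_t=e_t\otimes e_t+\tfrac1{100}I,\qquad e_t=(e^{2\pi i\omega_1t},\dots,e^{2\pi i\omega_rt})\in\C^r=\R^{2r}.
\end{equation}
The proof of Theorem 3.3.1 shows that this particular metric is universal exactly when $\omega$ is balanced. For $\omega=(1,\sqrt[3]2,\sqrt[3]4)$ it is universal, since a basis of a real cubic field gives a badly approximable pair. For almost every $\omega\in\R^3$ we obtain a homogeneous metric on $\R^7$, bi-Lipschitz to the Euclidean one, for which Stone's theorem is false. The choice $\omega=(1,\sqrt2,\sqrt3,\sqrt5)$ gives an explicit such metric on $\R^9$.

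\subsection{Tangent bundles}

Wind velocities over a region are points of its tangent bundle, which is one of the motivating examples of Henry, Mu\~noz and Rodriguez (2011). The standard metric on this space is the Sasaki metric.

\head{Theorem 4.2.1.} \textsl{Under $H1$, the tangent bundle $TM$ with the Sasaki metric is universal if and only if $M$ is flat.}

\medskip
In particular $TS^2$ is not universal, although $S^2\times\R^2$ is.

\appendix
\section*{Appendix}

The letters $c$ and $K$ denote positive constants that may change from line to line.

\head{Lemma A.1.} \textsl{Assume $H1$ in a) and b).
\begin{enumerate}
\item[a)] A compact set contains a bounded number of members of any Besicovitch family, uniformly in $p$.
\item[b)] If $N(M)=\infty$, there are arbitrarily large families whose balls $B(x,d_g(x,p))$ all miss a given compact set.
\item[c)] A pointed Gromov--Hausdorff limit, or an ultralimit, of metric spaces with $N\le N_0$ has $N\le N_0$.
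\end{enumerate}}

\noindent\textit{Proof.} a) Members at distance at least $\varepsilon$ from $p$ are $\varepsilon$-separated, so boundedly many of them lie in the compact set. If it contains other members, then $p$ is within $\varepsilon$ of it. For small $\varepsilon$, the map $\exp_p$ is $2$-Lipschitz on the $\varepsilon$-ball for all such $p$. Suppose two members at distances $s'\le s<\varepsilon$ have unit directions within $1/2$ of each other. Their distance is then at most $(s-s')+s'=s$, which is impossible. So the directions are $1/2$-separated.

b) Let the compact set lie in $B(o,\rho)$. Take a very large family and discard, by a), its members in $B(o,\rho+3)$. If half of the remaining balls miss $B(o,\rho)$, we are done. Otherwise half of the members satisfy $d_g(x,o)\le d_g(x,p)+\rho$. Join them to $o$ by minimizing geodesics. By compactness, many of these cross the sphere of radius $\rho+3$ within distance $1$ of a single point $p'$. For those members,
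$$d_g(x,p')\le d_g(x,o)-\rho-2<d_g(x,p).$$
They form a family at $p'$ whose balls miss $B(o,\rho)$.

c) A finite family is defined by finitely many strict inequalities. $\square$

\subsection*{Proof of Theorem 3.1.1}

Suppose that $N=N(M)<\infty$. In the sample $X_0,\dots,X_n$, consider the points that have $X_0$ among their $k$ nearest neighbors. Select the one farthest from $X_0$, remove it together with its other $k-1$ neighbors, and repeat. The selected points form a Besicovitch family at $X_0$, so there were at most $kN$ points. Exchangeability gives, for every $h\ge0$,
$$
E\,\frac1k\sum_{X_i\in B_n(X)}h(X_i)\le N\,Eh(X).
$$
This bound, together with $H_n(X)\to0$ in probability and $1/k\to0$, is the hypothesis of Stone's sufficient criterion for $L^2$ consistency (Stone, 1977, Theorem 1; for separable metric spaces see Gy\"orfi et al., 2026, Theorem 1). Hence a) holds.

Next, the centered maximal operator $h\mapsto h^*$ of $\nu$ is of weak type $(1,1)$ with constant $N$ (Aldaz, 2021). So it is bounded on $L^2(\nu)$, and Lebesgue's differentiation theorem holds for $\nu$. The variable $U=\mu(B_n(p))$ has the law Beta$(k,n-k+1)$, and
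$$
\wf_n(p)=\frac{k}{nU}\cdot\frac{\mu(B_n(p))}{\nu(B_n(p))}\le\frac k{nU}\,f^*(p).
$$
The factor $k/(nU)$ tends to $1$ in probability and has bounded fourth moment for $k\ge5$. On the support of $\mu$ we have $H_n(p)\to0$. Off the support, $\nu(B_n(p))$ is bounded below and $\wf_n(p)\to0$. Thus $E(\wf_n(p)-f(p))^2$ tends to $0$ almost everywhere and is at most $Kf^*(p)^2$. Dominated convergence gives b).

Suppose now that $N(M)=\infty$, and fix a ball $B_0$. By Lemma A.1 b), choose successively families $F_j$ at points $p_j$, with $4^j$ members, and radii $\varepsilon_j>0$ with these properties:
\begin{itemize}
\item the balls of radius $\varepsilon_j$ around $p_j$ and around the members, called the \emph{central} and \emph{outer} balls, are disjoint;
\item for $x\in F_j$, the ball $B_x^+=B(x,d_g(x,p_j)+3\varepsilon_j)$ meets no outer ball but its own;
\item the sets $\Omega_j=\bigcup_{x\in F_j}B_x^+$ are disjoint, miss $B_0$ and leave every compact set.
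\end{itemize}
Choose $n_j\uparrow\infty$ such that $a_j=k_{n_j}/n_j$ satisfies $\sum_j(4^j+2)a_j<1$. In both examples $\mu$ is uniform on the $j$-th central ball and gives it mass $2a_j$. For $n=n_j$, that ball holds at least $k$ observations with probability tending to one. In that case $B_n(u)\subset B_x^+$ for every $u$ in the outer ball around $x\in F_j$.

For regression, spread mass $a_j/4$ uniformly on each outer ball and the remaining mass on $B_0$. Let $Y=m(X)$, where $m=(2^ja_j)^{-1/2}$ on the $j$-th central ball and $m=0$ elsewhere. Then $EY^2<\infty$. With probability tending to one, at least half of the neighbors of $u$ are central. For large $j$ the risk is therefore at least $\frac12\cdot4^j\frac{a_j}4\cdot\frac1{4\cdot2^ja_j}$, which tends to infinity.

For the density, spread all the remaining mass of $\mu$ uniformly on $B_0$. Let $\nu$ be uniform with mass $b_j=2^ja_j^2$ on each central and outer ball, give mass at most $b_j$ to the rest of $\Omega_j$, and equal $\nu_g$ elsewhere. Then $f\in L^2(\nu)$, because $\sum_j4a_j^2/b_j<\infty$. On the outer balls $f=0$, while $\wf_n\ge a_j/(3b_j)$ with probability tending to one. For large $j$ the risk is at least $4^ja_j^2/(18b_j)$, which tends to infinity. $\square$

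\subsection*{Proof of Theorem 3.2.1}

A metric space is doubling if every ball is covered by a bounded number of balls of half the radius. A doubling homogeneous manifold has polynomial volume growth.

\head{Lemma A.2.} \textsl{A geodesic metric space with $N<\infty$ is doubling.}

\medskip\noindent\textit{Proof.} Otherwise there are arbitrarily large finite sets whose mutual distances agree within a factor $4$. By Ramsey's theorem, for each $j$ there are $j$ points whose mutual distances agree within a factor $1+1/j$. Rescale and take an ultralimit. We get a geodesic space, with the same bound $N$, containing points $y_1,y_2,\dots$ at mutual distance $1$.

We claim that for each $i$ there is a point $z$ at distance less than $1$ from $i$ of these points, and at distance at most $1$ from infinitely many others. For $i=1$ take $z=y_1$. For the inductive step we may assume that the others are at distance exactly $1$ from $z$. Choose $\delta\in(0,1)$ such that the $i$ distances are less than $1-\delta$. For each other point $y_j$, let $z_j$ lie on a geodesic from $z$ to $y_j$, at distance $\delta$ from $z$. No $N+1$ of the $z_j$ are pairwise more than $\delta$ apart. By Ramsey's theorem, infinitely many are pairwise at most $\delta$ apart. Replace $z$ by one of them, $z_{j_0}$. It is at distance $1-\delta$ from $y_{j_0}$, and at distance at most $\delta+(1-\delta)$ from the other selected $y_j$. This proves the claim.

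For $i=N+1$ the claim gives a Besicovitch family with $N+1$ members, a contradiction. $\square$

\medskip
The next lemma is due to Le Donne and Rigot (2019) for sub-Riemannian distances, and the use of quotients and dilations comes from their work. We need it for any horizontal norm.

\head{Lemma A.3.} \textsl{A non-abelian Carnot group with a sub-Finsler distance has $N=\infty$. So does a non-abelian simply connected nilpotent Lie group with a left-invariant Riemannian metric.}

\medskip\noindent\textit{Proof.} Divide by the layers of degree at least three and by a hyperplane of the second layer. A family at the identity of the quotient lifts, by taking closest preimages. So we may work in $V\times\R$, in exponential coordinates, with dilations $\delta_\lambda(u,z)=(\lambda u,\lambda^2z)$. Let $D$ be the distance to the identity.

On a geodesic from the identity to the central point $(0,1)$, the point at distance $s$ before the end has the form $(u_s,1+O(s^2))$. Dilating it, for small $s$, we find $u$ with $D(u,1)<D(0,1)$. The function $\varphi(t)=D(tu,1)$ is Lipschitz, so $\varphi'(t)<0$ at some $t>0$. For $x=(tu,1)$, the distance from $\delta_\lambda x$ to $x$ is
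$$
D\big((1-\lambda)tu,1-\lambda^2\big)=\sqrt{1-\lambda^2}\;\varphi\Big(\frac{(1-\lambda)t}{\sqrt{1-\lambda^2}}\Big)=D(x)-\lambda t\varphi'(t)+o(\lambda).
$$
This exceeds $D(x)$ for $0<\lambda\le\lambda_0$, with some $\lambda_0<1$. The points $\delta_{\lambda_0^j}x$ therefore form an infinite family. The second assertion follows from Lemma A.1 c), because the rescaled nilpotent group converges to its associated Carnot group (Pansu, 1983). $\square$

\medskip
We use two results on a compactly generated locally compact group $G$ of polynomial growth.
\begin{itemize}
\item $G$ has a compact normal subgroup whose quotient embeds as a closed cocompact subgroup of $\mathcal N\rtimes K_0$, with $\mathcal N$ a simply connected nilpotent Lie group and $K_0$ compact (Losert, 2001, 2020).
\item For a periodic pseudodistance on $G$, in particular one induced by an invariant Riemannian metric on $G/L$, the rescaled spaces converge in the pointed Gromov--Hausdorff sense to a Carnot group with a sub-Finsler distance, the asymptotic cone (Breuillard, 2014, Corollary 1.9).
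\end{itemize}

Let $M=G/L$ be universal. By Lemma A.2, $G$ has polynomial growth. By Lemmas A.1 c) and A.3, the asymptotic cone of $M$ is abelian, so it is a normed space. Since $M$ and $\mathcal N$ are quasi-isometric, the cone of $\mathcal N$ is bi-Lipschitz to a normed space. Its Hausdorff and topological dimensions then agree, which forces $\mathcal N$ to be abelian. So $G$ acts properly and cocompactly by isometries on a Euclidean space $\R^l$.

This action is transitive. Let $V$ be the space of translations in the Lie algebra of the image of $G$. Then $G$ acts cocompactly on $\R^l/V$, through a quotient of a subalgebra of $\mathfrak{so}(l)$. The semisimple part acts as a compact normal subgroup. Its fixed set is a nonempty invariant affine subspace, which is the whole space by cocompactness. So the action on $\R^l/V$ is abelian. An isometry commuting with a cocompact group has bounded displacement and is thus a translation. A connected cocompact Lie group of translations is transitive. Hence $G$ is transitive on $\R^l/V$, and so on $\R^l$.

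Conversely, suppose $G$ acts properly and transitively by isometries on $\R^l$. The group $L$ fixes a point, which gives an equivariant submersion $\pi:G/L\to\R^l$ with compact fibers. Choose an $L$-invariant complement to the kernel of $d\pi$ at the base point, and an invariant metric that makes $\pi$ a Riemannian submersion. Then $d_g(x,x')-|\pi x-\pi x'|$ is bounded.

In any normed space, two vectors whose unit directions are within $1/2$ of each other satisfy
$$|u-u'|\le\max(|u|,|u'|)-\tfrac12\min(|u|,|u'|).$$
Hence the members of a family that are far enough from $p$ have $1/2$-separated directions $\pi x-\pi p$. The number of the other members is bounded, by Lemma A.1 a) and homogeneity. So $N(M)<\infty$. $\square$

\subsection*{Proof of Theorem 3.3.1}

Let $\rho_R=\sup_\theta\dist(\theta,S_R)$. By Kronecker's theorem, $\rho_R\to0$.

\head{Lemma A.4.} \textsl{We have $v(R)=\max_\theta\{\dist(\theta,S_R)^2-|\theta|^2\}$. A maximizer satisfies $|\theta|\le\rho_R$ and
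\begin{equation}\label{dual}
|z|^2-2\theta\cdot z\ge v(R)\qquad\text{for all }z\in S_R .
\end{equation}
The infimum defining $v(R)$ is attained by some $Z$ with $|Z|\le2\rho_R$. If $r\ge2$, the times $t$ of its values tend uniformly to infinity with $R$. Whether $\omega$ is balanced depends only on the span of its coordinates over $\Q$, and is unaffected by rescaling.}

\medskip\noindent\textit{Proof.} For centered $Z$ and any $\theta$,
$$E|Z|^2=E|Z-\theta|^2-|\theta|^2\ge\dist(\theta,S_R)^2-|\theta|^2.$$
The function $y\mapsto\inf\{E|Z|^2:Z\in S_R,\ EZ=y\}$ is finite and convex, and a subgradient $2\theta$ at $0$ satisfies (\ref{dual}). This proves the formula, and $v\ge0$ gives $|\theta|\le\rho_R$.

A minimizing sequence of laws has bounded second moments, so it has a centered weak limit point. By the displayed inequality, this limit is carried by the points of $S_R$ nearest to $\theta$. Carath\'eodory's theorem makes it finitely supported, and $|Z|\le2\rho_R$. So far we have used only that $S_R$ is closed and $\rho_R$-dense. If $r\ge2$, each segment $\{t\omega:1\le t\le q\}$ is at positive distance from $\Z^r$, so the times tend to infinity.

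For $r=1$ we have $v(R)=0$ for large $R$. For $r\ge2$, multiplying $\omega$ by a positive number only rescales the times, which remain larger than $1$ for large $R$. If $B$ is a nonsingular integer matrix, then $BZ$ is admissible for $B\omega$. Every rational change of basis is composed of these two operations. $\square$

\medskip
For the metric (\ref{metric}) and $\xi\in\R^{d-1}$, put $w_\xi(t)=\langle C_t\xi,\xi\rangle$. A unit speed geodesic has a constant \emph{momentum} $\xi$, and
\begin{equation}\label{geo}
\dot y=C_t\xi,\qquad \dot t^{\,2}=1-w_\xi(t),\qquad \ddot t=-\tfrac12w_\xi'(t).
\end{equation}
In particular, momenta are bounded.

\head{Lemma A.5.} \textsl{Let $x_0=(y_0,t_0)$, $x_1=(y_1,t_1)$, $\Delta=y_1-y_0$ and $\xi\in\R^{d-1}$. A unit speed path from $x_0$ to $x_1$ has length at least
\begin{equation}\label{low}
\xi\cdot\Delta+\frac12\int\big(\dot t^{\,2}+1-w_\xi(t)\big)\,ds .
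\end{equation}
Let $\sigma$ be a Lipschitz path in $\R$ from $t_0$ to $t_1$. Let $\om$ be its occupation measure plus any finite measure on its range, which we call pauses. Then
\begin{equation}\label{up}
d_g(x_0,x_1)\le\xi\cdot\Delta+\frac12\int\dot\sigma^2ds+\frac12\int(1-w_\xi)\,d\om+\frac K{\om(\R)}\Big|\Delta-\int C_t\xi\,d\om\Big|^2 .
\end{equation}
For a minimizing geodesic with momentum $\xi$ and no pauses, the last term vanishes and (\ref{up}) is an equality.}

\medskip\noindent\textit{Proof.} A path has length at most $\frac12\int(1+\dot t^{\,2}+\langle C_t^{-1}\dot y,\dot y\rangle)\,ds$, with equality at unit speed. So (\ref{low}) follows from $\langle C_t^{-1}\dot y,\dot y\rangle\ge2\xi\cdot\dot y-w_\xi$.

For (\ref{up}), finitely many pauses can be inserted into $\sigma$, and general ones follow by weak approximation. So assume there are none. Put $\Sigma=\int C_t\,d\om\ge c\,\om(\R)I$ and lift $\sigma$ by $\dot y=C_\sigma\Sigma^{-1}\Delta$. The lift joins $x_0$ to $x_1$, and
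$$
\int\langle C_\sigma^{-1}\dot y,\dot y\rangle\,ds=\langle\Sigma^{-1}\Delta,\Delta\rangle=2\xi\cdot\Delta-\langle\Sigma\xi,\xi\rangle+\langle\Sigma^{-1}(\Delta-\Sigma\xi),\Delta-\Sigma\xi\rangle .
$$
This gives (\ref{up}). The last assertion follows from (\ref{geo}). $\square$

\subsubsection*{Balanced frequencies: every metric is universal}

The entries of $C_t$ and the functions $w_\xi$ lie in a finite dimensional, translation invariant space $\mathcal P$ of trigonometric polynomials that contains the constants. Write $\osc\phi=\sup\phi-\inf\phi$. All norms on $\mathcal P$ modulo constants are equivalent, so
\begin{equation}\label{osc}
\int_t^{t+1}|1-\phi|\ge c\,\osc\phi\qquad(\phi\in\mathcal P,\ t\in\R).
\end{equation}
For large $R$ there is a random time $U\in[q_R,R]$, with $q_R\to\infty$, such that
\begin{equation}\label{shift}
|E\phi(t+U)-\phi(t)|\le\frac KR\osc\phi\qquad(\phi\in\mathcal P,\ t\in\R).
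\end{equation}
If $r\le1$, take a large common period. If $r\ge2$, choose the basis $\omega$ so that all frequencies are integer combinations of its coordinates, and take the optimal $Z=U\omega-\ell$ of Lemma A.4. For a fixed integer vector $b$,
$$Ee^{2\pi iU\,b\cdot\omega}=Ee^{2\pi i\,b\cdot Z}=1+O(v(R)),$$
because $EZ=0$. This gives (\ref{shift}).

Suppose that there are arbitrarily large families, which we may place at the identity. Label a member $(y,\tau)$ at distance $R$ by $(\xi,\tau/R)$, where $\xi$ is the momentum of a minimizing geodesic from the identity to it. The labels are bounded. Since the metric is bi-Lipschitz Euclidean, each annulus with radii $s$ and $2s$ holds a bounded number of members. By Lemma A.1 a), so does each fixed ball. The pigeonhole principle therefore gives a sequence of pairs $x=(y,\tau)$, $x'=(y',\tau')$, at distances $R$ and $T$ from the identity, with
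$$
d_g(x,x')>R,\qquad T\to\infty,\qquad R/T\to\infty,
$$
whose labels $(\xi,\tau/R)$ and $(\xi',\tau'/T)$ have a common limit $(\xi_\infty,a)$. Replacing $t$ by $-t$ and $A$ by $-A$ if necessary, assume $a\ge0$. Let $\gamma(s)=(y(s),t(s))$ be the chosen geodesic to $x$, and put $w=w_\xi$.

If $\xi_\infty=0$, then (\ref{geo}) gives $a=1$, and both $x'$ and $\gamma(T)$ equal $(0,T)+o(T)$. Hence $d_g(x,x')\le R-T+o(T)$, a contradiction.

If $\xi_\infty\ne0$, then $\xi'\cdot y'=\int_0^Tw_{\xi'}\,ds\ge cT$, and so $\xi\cdot y'\ge cT/2$ eventually. We reach a contradiction by proving
\begin{equation}\label{goal}
d_g(x,x')\le R-\xi\cdot y'+o(T).
\end{equation}
When $a=0$, move from $x'$ to $(y',0)$ at cost $o(T)$ and apply (\ref{up}) to the path $t(s)$. The last term there is $O(T^2/R)=o(T)$, and (\ref{goal}) follows.

Let $a>0$, so that eventually $0<\tau'<\tau/2$. Let $s_0$ be the first time at which $t(s)=\tau'$, and put
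$$
h=\tau'-\min_{s\le s_0}t(s),\qquad J=\int_0^{s_0}\dot t^{\,2}ds .
$$
Then $h\ge\tau'\to\infty$. By the Cauchy--Schwarz inequality, and by (\ref{geo}) and (\ref{osc}),
\begin{equation}\label{J}
J\ge\frac{h^2}R,\qquad J\ge\int_{\tau'-h}^{\tau'}\sqrt{1-w}\,dt\ge\int_{\tau'-h}^{\tau'}(1-w)\,dt\ge c(h-1)\osc w .
\end{equation}

We replace the part $s\le s_0$ of the path by pauses in $[\tau',\tau]$. Start a random walk at $t(s)$, with independent steps as in (\ref{shift}) for the horizon $\tau-\tau'\ge cR$. Stop it when it first reaches or passes $\tau'$. It stops in $[\tau',\tau]$ after at most $1+h/q_{\tau-\tau'}=o(h)$ steps. Integrate the law of the stopping point over $s\in[0,s_0]$. The resulting measure $\om_0$ has mass $s_0\le R$, and summing (\ref{shift}) over the steps gives
$$
\Big|\int\phi\,d\om_0-\int_0^{s_0}\phi(t(s))\,ds\Big|\le o(h)\osc\phi\qquad(\phi\in\mathcal P).
$$
Apply (\ref{up}) from $x'$ to $x$, with the path $t|_{[s_0,R]}$ and the pauses $\om_0$. Comparing with the equality case for $\gamma$, we obtain
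$$
d_g(x,x')\le R-\xi\cdot y'-\frac J2+o(h)\osc w+K\,\frac{T^2+o(h^2)}R .
$$
By (\ref{J}), the two terms containing $h$ are $o(J)$. This proves (\ref{goal}), and so $N<\infty$.

\subsubsection*{Unbalanced frequencies: some metric is not universal}

By Theorem 3.3.2 i), whose proof is independent of this one, $r\ge3$. Choose $r$ rationally independent frequencies of $A$, and let $\C^r$ be the sum of corresponding invariant planes. Take $C$ as in (\ref{bad}) on $\C^r$ and equal to the identity on its orthogonal complement. The projection onto $\C^r\rtimes\R$ is $1$-Lipschitz, so this subgroup is isometrically embedded, and we work inside it. We construct an infinite family at $p=(0,1)$.

\medskip\noindent\textit{Step 1: a favorable height.} Let $\Lambda=\Z^r+\Z(\frac12,\dots,\frac12)$, and define $S_R'$ and $v'(R)$ with $\Lambda$ in place of $\Z^r$. Doubling $Z$ shows that $v(2R)\le4v'(R)$. So there is a sequence $R=R_j\to\infty$ along which $v'=v'(R)$ satisfies $Rv'\to\infty$. Let $\theta\to0$ satisfy (\ref{dual}) for $S'_R$, and put
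$$
P_\theta(z)=\frac1r\sum_{b=1}^r\Big(\cos2\pi z_b+\frac{\theta_b}\pi\sin2\pi z_b\Big).
$$
The function $P_\theta^2$ is $\Lambda$-periodic. It tends uniformly to $P_0^2$, which equals $1$ only on $\Lambda$. For $z\in S_R'$ in a small fixed neighborhood of $0$, Taylor's formula and (\ref{dual}) give
$$r(1-P_\theta(z))\ge2|z|^2-2\theta\cdot z\ge|z|^2+v'.$$
Let $\xi\in\C^r$ have coordinates $\lambda(1+i\theta_b/\pi)/r$, so that $\xi\cdot e_t=\lambda P_\theta(t\omega)$. Choose $\lambda>0$ so that $w=w_\xi$ satisfies $w(0)=1$. Then $\lambda\to\lambda_\infty=(1+\frac1{100r})^{-1/2}$. With $\delta(t)=\dist(t\omega,\Lambda)$, we get for large $j$
\begin{equation}\label{gap}
1-w(t)=\lambda^2\big(1-P_\theta(t\omega)^2\big)\ge c\big(\delta(t)^2+v'\big)\qquad(1\le t\le R).
\end{equation}

\noindent\textit{Step 2: close returns are rare.} We claim that, for $u$ below a fixed constant,
\begin{equation}\label{count}
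\big|\{t\in[1,R]:\delta(t)\le u\}\big|\le KRu^2 .
\end{equation}
Each point of $\Lambda$ accounts for a set of times of length $O(u)$. So it suffices to show that at most $KRu$ points of $\Lambda$ lie within $u$ of the segment $[1,R]\,\omega$.

Suppose that they span a space of dimension $b\ge2$. Their convex hull with $0$ has $b$-dimensional volume at most $KRu^{b-1}\le KRu$. It has a triangulation that uses all these points as vertices, and every nondegenerate lattice simplex has volume at least $c$. The bound follows; this is Blichfeldt's counting argument.

Otherwise they are positive multiples of one vector $\ell\in\Lambda\setminus\{0\}$. If $|t\omega-q\ell|\le u$, then $z=(t/q)\omega-\ell$ has $|z|\le u/q$. For small $u$ this forces $t/q\ge1$, so $z\in S_R'$. As $z$ and $\theta$ are small, (\ref{dual}) gives $|z|\ge v'\ge1/R$. Hence $q\le Ru$, and (\ref{count}) is proved.

\medskip\noindent\textit{Step 3: the points.} Put $\tau=R/2$, $D=\tau/20$, and
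$$
\mathcal T=\int_1^\tau\frac{dt}{\sqrt{1-w}},\qquad y=D\,C_0\xi+\int_1^\tau\frac{C_t\xi}{\sqrt{1-w}}\,dt,\qquad x_j=(y_j,\tau_j)=(y,\tau).
$$
One can go from $p$ to $x_j$ as follows: descend to height $0$, move with velocity $C_0\xi$ for a time $D$, return to height $1$, and follow the ascending geodesic with momentum $\xi$. Therefore
\begin{equation}\label{route}
d_g(p,x_j)\le2+D+\mathcal T,\qquad D+\mathcal T=\xi\cdot y+\int_1^\tau\sqrt{1-w}\,dt .
\end{equation}

By (\ref{gap}), (\ref{count}) and a dyadic sum, the times with $\delta(t)\le u$ contribute at most $KRu$ to the integrals defining $\mathcal T$ and $y$. So Weyl's equidistribution theorem applies to these integrals despite the singularity. Let $P$ be the value of $P_0$ at a uniform point of the torus. Using the symmetries of $P_0$, we get
$$
\frac{\mathcal T}\tau\to\frac1{\lambda_\infty}E\frac1{\sqrt{1-P^2}},\qquad \frac y\tau\to\kappa e_0,\qquad\kappa=\frac1{20\lambda_\infty}+E\frac{P^2+\frac1{100r}}{\sqrt{1-P^2}} .
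$$
For $r=3$, the number $E(1-P^2)^{-1}$ is the expected number of visits to the origin of simple random walk on $\Z^3$, namely $1.516\ldots$ (Watson, 1939). By Jensen's inequality it is no larger for $r>3$. Now use $(1-P^2)^{-1/2}\le\frac12+\frac12(1-P^2)^{-1}$, $EP^2\le\frac16$ and $1/\lambda_\infty<1.002$. This gives
\begin{equation}\label{num}
\lim\mathcal T/\tau<1.3,\qquad0<\kappa<0.4 .
\end{equation}

\noindent\textit{Step 4: geodesics go backwards.} Fix $i$ and let $j\to\infty$; the terms $O(1)$ may depend on $i$. Let $\gamma$ be a minimizing geodesic from $x_i$ to $x_j$, of length $R'$. We claim that $\gamma$ reaches the height $1$ for large $j$.

By (\ref{route}) and (\ref{num}), $R'\le D+\mathcal T+O(1)<1.4\tau$, so $\gamma$ stays below the height $R$. Suppose that it also stays above the height $1$. By (\ref{gap}) there is $\eta=cv'$ with $\eta\le(1-w)/100$ on $[1,R]$. Along $\gamma$,
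$$
\tfrac12(\dot t^{\,2}+1-w)\ge|\dot t|\sqrt{1-w-\eta}+\frac\eta2,\qquad\sqrt{1-w-\eta}\ge\sqrt{1-w}-\frac{1.01\,\eta}{2\sqrt{1-w}} .
$$
Since $\gamma$ crosses every height in $[\tau_i,\tau]$, (\ref{low}) and (\ref{route}) give
$$
R'\ge D+\mathcal T-O(1)+\frac\eta2(R'-1.01\,\mathcal T).
$$
The same argument with $\eta=0$ gives $R'\ge D+\mathcal T-O(1)$. Hence $R'-1.01\,\mathcal T\ge\tau/30$ for large $j$. As $\eta\tau\to\infty$, we conclude that $R'-D-\mathcal T\to\infty$, a contradiction.

\medskip\noindent\textit{Step 5: starting from $p$ is shorter.} Let $\zeta$ be the momentum of $\gamma$. Let $s_1$ be its first time at height $1$, and $s_0$ its last time at height $\tau_i$ before $s_1$. The height is monotone on $[s_0,s_1]$, because a solution of (\ref{geo}) retraces its heights after a turning point. Let $F$ be the set of times in $[s_0,s_1]$ with $|\dot t|\ge0.01$. Then $|F|\le100\tau_i$ and
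$$
\int_F\dot t^{\,2}ds\ge\int_1^{\tau_i}\big(\sqrt{1-w_\zeta}-0.01\big)dt\ge\int_1^{\tau_i}(0.99-w_\zeta)\,dt .
$$

Build a path in $\R$ from $1$ to $\tau$ by following $t(s)$ for $s\ge s_1$, and inserting the loop $t|_{[0,s_0]}$ at a passage through $\tau_i$. Add as pauses the occupation measure of the times in $[s_0,s_1]\setminus F$. Compared with $\gamma$, the total measure $\om$ has lost only the times in $F$. So each of the two middle terms of (\ref{up}) has decreased by at least $\frac12\int_F\dot t^{\,2}ds$. For the endpoints $p$ and $x_j$, the vector in the last term is $y_i+\int_FC_{t(s)}\zeta\,ds=O(1)$. Hence
\begin{equation}\label{short}
d_g(p,x_j)\le d_g(x_i,x_j)+\zeta\cdot y_i-\int_1^{\tau_i}(0.99-w_\zeta)\,dt+o(1).
\end{equation}

We have $w_\zeta\le1$ on $[1,\tau_j]$. So every limit point of $\zeta$, as $j\to\infty$, lies in the compact set $\mathcal Z=\{\zeta:\sup_{t\ge1}w_\zeta(t)\le1\}$. On $\mathcal Z$, Kronecker's theorem gives $\sum_b|\zeta_b|\le1$. Thus $\zeta\cdot e_0\le1$, and the mean value of $w_\zeta$ is $0.51|\zeta|^2\le0.51$. By (\ref{num}), as $i\to\infty$ and uniformly on $\mathcal Z$,
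$$
\zeta\cdot y_i-\int_1^{\tau_i}(0.99-w_\zeta)\,dt\le\big(0.4-0.48+o(1)\big)\tau_i<0 .
$$
By (\ref{short}), for every large $i$ we have $d_g(x_i,x_j)>d_g(p,x_j)$ for all sufficiently large $j$. Since $d_g(p,x_j)\to\infty$, a subsequence of $(x_j)$ is an infinite Besicovitch family at $p$. $\square$

\subsection*{Proof of Theorem 3.3.2}

The case $r=1$ was noted in Lemma A.4, so let $r\ge2$. Define $v_0(R)$ like $v(R)$, with $S_R$ replaced by
$$S_R^0=\{q\alpha-\ell:\ q\in\Z,\ 1\le q\le R,\ \ell\in\Z^{r-1}\}.$$
Clearly $v\le v_0$. Conversely, project the optimal $Z$ of Lemma A.4 along $\omega$ onto $\{0\}\times\R^{r-1}$. This gives $v_0(R+1)\le Kv(R)$ for large $R$. So $\omega$ is balanced exactly when $Rv_0(R)$ is bounded. The duality formula of Lemma A.4 also holds for $v_0$.

\medskip
i) By Dirichlet's theorem some $z\in S_R^0$ has $|z|\le1/R$. Some $z'\in S_1^0$ has the opposite sign and $|z'|\le1$. The centered law on $\{z,z'\}$ has variance $|zz'|\le1/R$.

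\medskip
ii) Consider the unimodular lattices of Dani's correspondence,
$$\Lambda_R=\{(q/R,\sqrt R\,(q\alpha-\ell)):q\in\Z,\ \ell\in\Z^2\}.$$
If $\alpha$ is badly approximable, their shortest vectors are bounded below for $R\ge1$. By Mahler's criterion their covering radii are at most some $K$. Every point $(K+1,z)$ is then within $K$ of $\Lambda_R$, so $S^0_{(2K+1)R}$ is $K/\sqrt R$-dense. Duality gives $v_0((2K+1)R)\le K^2/R$.

For almost every $\alpha$, the trajectory $\Lambda_{e^s}$ is equidistributed in the space of unimodular lattices as $s\to\infty$ (Kleinbock, Shi and Weiss, 2017). So it meets every nonempty open set at arbitrarily large times. For $b\ge1$, consider the unimodular lattice of the points $(t,z_1,z_2)$ with
$$t\in b^{-4}\Z,\qquad z_1\in b\Z,\qquad z_2\in b^3(\Z+t/4),$$
and put $\Phi(z)=|z|^2+b^3z_2/2$. Take a nonzero point with $0\le t\le1$. If $z_2=b^3t/4$, then $\Phi\ge z_1^2+b^6t/8\ge b^2/8$. Otherwise $z_2\ge b^3$ or $z_2\le-3b^3/4$, and $\Phi\ge3b^6/16$.

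So this lattice has no nonzero point in the compact set $\{0\le t\le1,\ \Phi\le b^2/9\}$, and the same holds for all nearby lattices. Whenever $\Lambda_R$ is one of them, every centered $Z\in S_R^0$ satisfies $R\,E|Z|^2=E\Phi(\sqrt RZ)\ge b^2/9$. As $b$ is arbitrary, $Rv_0(R)$ is unbounded.

\medskip
iii) Suppose that $v_0(R)\le K/R$ for all integers $R\ge1$. We show that $r\le3$. For an integer vector $u=(q,\ell)$ write $q(u)=q$ and $z(u)=q\alpha-\ell$. Among the vectors with $1\le q\le R$, let $a=a(R)$ minimize $|z|$; it is primitive. Let $b=b(R)$ minimize $|z|$ among those that are not multiples of $a$. Put $\delta=|z(a)|$ and $\lambda=\lambda(R)=|z(b)|$.

Let $Z\in S_R^0$ be centered, and let $\mathcal E$ be the event that $Z$ is a positive multiple of $z(a)$. Then
$$E|Z|1_{\mathcal E}=|EZ1_{\mathcal E^c}|\le E|Z|1_{\mathcal E^c}\le E|Z|^2/\lambda.$$
Hence $\delta\le E|Z|\le2E|Z|^2/\lambda$, and so $R\delta\lambda\le2K$.

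We also have $q(a)\lambda^2\le16K$. This is clear if $\lambda<4\delta$. Otherwise put $j=\lfloor\lambda/(2\delta)\rfloor\ge\lambda/(4\delta)$. Take a vector with $1\le q\le jq(a)$ that is not a multiple of $a$. It differs by fewer than $j$ copies of $a$ from one with $1\le q\le q(a)$, so it has $|z|\ge\lambda/2\ge\delta$. The preceding argument, at the horizon $jq(a)$, gives $K\ge jq(a)\delta\lambda/4\ge q(a)\lambda^2/16$.

Let $\Pi_R$ be the plane spanned by $a(R)$ and $b(R)$. If $\Pi_{R+1}\ne\Pi_R$, then one of $a(R+1)$ and $b(R+1)$, say $u$, lies outside $\Pi_R$. It has $q(u)\le R+1$ and $|z(u)|\le\lambda(R+1)\le\lambda(R)$. Expanding in the coordinates $(q,z)$, we find
$$
0<|a\wedge b\wedge u|\le K'\big(q(a)\lambda^2+R\delta\lambda\big)\le18KK',
$$
where $K'$ depends only on $\alpha$. So these integer trivectors define only finitely many rational subspaces of dimension three.

The direction of $a(R)$ tends to that of $\omega$. If $\Pi_R$ is eventually constant, then $\omega$ lies in a rational plane. Otherwise it lies in one of these finitely many subspaces. In both cases $r\le3$. $\square$

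\subsection*{Proof of Theorem 4.2.1}

The Sasaki metric of a complete manifold is complete. If $M$ is flat, so is $TM$, and example i) of Section 2 applies.

Otherwise choose $p\in M$ and $u\in T_pM$ such that the curvature tensor satisfies $\mathcal R(\cdot,\cdot)u\ne0$. Use normal coordinates at $p$ and a radially parallel orthonormal frame. In this frame the connection form is $\frac12\mathcal R(x,dx)+O(|x|^2)\,dx$, with a suitable sign convention for $\mathcal R$. Parametrize $TM$ by the base point $x/\rho$ and the vector $\rho u+y/\rho$, and multiply the Sasaki metric by $\rho^2$. As $\rho\to\infty$, the resulting tensors converge uniformly on compact sets to
$$
|dx|^2+\big|dy+\tfrac12\mathcal R(x,dx)u\big|^2 .
$$
This metric is left-invariant for the non-abelian nilpotent product
$$(x,y)(x',y')=\big(x+x',\,y+y'-\tfrac12\mathcal R(x,x')u\big).$$
In particular it is complete, so the distances converge as well. By Lemmas A.3 and A.1 c), $N(TM)=\infty$. $\square$

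\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aldaz, J. M. (2021). Kissing numbers and the centered maximal operator. \emph{J. Geom. Anal.} 31.

Breuillard, E. (2014). Geometry of locally compact groups of polynomial growth and shape of large balls. \emph{Groups Geom. Dyn.} 8. Numbering as in arXiv:0704.0095.

Burago, D. (1992). Periodic metrics. \emph{Adv. Soviet Math.} 9.

Cerocchi, F. and Sambusetti, A. (2016). Quantitative bounded distance theorem and a Margulis' lemma for $\Z^n$-actions, with applications to homology. \emph{Groups Geom. Dyn.} 10.

C\'erou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. \emph{ESAIM Probab. Stat.} 10.

Chi, Q.-S. (1991). Besicovitch covering lemma, Hadamard manifolds, and zero entropy. \emph{J. Geom. Anal.} 1.

Collins, B., Kumari, S. and Pestov, V. G. (2020). Universal consistency of the $k$-NN rule in metric spaces and Nagata dimension. arXiv:2003.00894.

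Gy\"orfi, L., Pestov, V. G., Walk, H. and Weiss, R. (2026). On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896.

Henry, G., Mu\~noz, A. and Rodriguez, D. (2011). $k$-Nearest neighbor density estimation on Riemannian manifolds. arXiv:1106.4763.

Kleinbock, D., Shi, R. and Weiss, B. (2017). Pointwise equidistribution with an error rate and with respect to unbounded functions. \emph{Math. Ann.} 367.

Le Donne, E. and Rigot, S. (2019). Besicovitch covering property on graded groups and applications to measure differentiation. \emph{J. Reine Angew. Math.} 750. Numbering as in arXiv:1512.04936.

Loftsgaarden, D. O. and Quesenberry, C. P. (1965). A nonparametric estimate of a multivariate density function. \emph{Ann. Math. Statist.} 36.

Losert, V. (2001). On the structure of groups with polynomial growth II. \emph{J. London Math. Soc.} 63.

Losert, V. (2020). On the structure of groups with polynomial growth III. \emph{J. Algebra} 554.

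Pansu, P. (1983). Croissance des boules et des g\'eod\'esiques ferm\'ees dans les nilvari\'et\'es. \emph{Ergodic Theory Dynam. Systems} 3.

Pelletier, B. (2005). Kernel density estimation on Riemannian manifolds. \emph{Statist. Probab. Lett.} 73.

Rigot, S. (2004). Counter example to the Besicovitch covering property for some Carnot groups equipped with their Carnot--Carath\'eodory metric. \emph{Math. Z.} 248.

Stone, C. J. (1977). Consistent nonparametric regression. \emph{Ann. Statist.} 5.

Watson, G. N. (1939). Three triple integrals. \emph{Quart. J. Math.} 10.
\par}

\end{document}
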